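\documentclass[a4paper]{llncs}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{List-Decodable Regression via Peeling:\\ A Counterexample and a Corrected Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \emph{List-Decodable Regression via Expander Sketching} (arXiv:2511.22524) is false, so it has no proof, simpler or otherwise. We refute it, for all algorithms, with a one-dimensional example. We then give a short elementary proof of a corrected statement. For anti-concentrated covariates, $O((d\log(1/\alpha)+\log(1/\delta))/\alpha^2)$ samples give a list of size $5/\alpha$ and error $O(\sigma/\alpha)$, in time $n^{O(d)}$. Anti-concentration cannot be dropped. Even for Gaussian inliers, the error is optimal up to a constant and the term $d/\alpha^2$ is necessary.
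\end{abstract}

\section{Introduction}

In \emph{list-decodable linear regression} we receive $n$ points of $\R^d\times\R$. At least $\alpha n$ of them, where $\alpha\in(0,1/2]$, are independent draws from
\[
y=\ip{\ell^\star}{x}+\xi,\qquad \E[x]=0,\quad \E[xx^\top]=\Sigma\succ0,\quad \|\xi\|_{\psi_2}\le\sigma,
\]
and an adversary supplies the rest. We must return a short list with one entry near $\ell^\star$. Pourali, Hashemian and Ardeshir-Larijani~\cite[Theorems~1 and~4]{PHA} state the following for sub-Gaussian covariates. Whenever $n\gtrsim(d+\log(1/\delta))/\alpha$, one can find in time $\widetilde O(\mathrm{nnz}(X)+d^3/\alpha)$ a list of size $O(1/\alpha)$ which, with probability $1-\delta$, has an entry satisfying
\begin{equation}\label{eq:claim}
\|\hat\ell-\ell^\star\|_2\lesssim\kappa(\Sigma)\,\sigma\sqrt{\frac{d+\log(1/\delta)}{\alpha n}}.
\end{equation}

Our aim was a simpler proof of that theorem. \textbf{We do not give one, because the theorem is false}, even with unlimited running time.

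\begin{theorem}[Counterexample]\label{thm:false}
Let $d=1$, $\alpha=1/2$ and $\Sigma=\sigma=1$. For every even $n$, every integer $L\ge1$ and every algorithm, there is an instance satisfying all assumptions of~\cite{PHA}, with $|x|,|\xi|\le1$, on which the algorithm has probability at most $1/4$ of returning at most $L$ candidates with one of them within $1/(8L)$ of $\ell^\star$.
\end{theorem}

With $\delta=1/2$ the claimed list size is a constant $L$, while the right side of~\eqref{eq:claim} tends to zero as $n\to\infty$. Theorem~\ref{thm:false} therefore contradicts the claim, however its hidden constants depend on $d$, $\alpha$ and $\delta$.

The list size $O(1/\alpha)$ can be saved. Suppose that the covariates are \emph{anti-concentrated}: with $\|v\|_\Sigma:=(v^\top\Sigma v)^{1/2}$,
\begin{equation}\label{eq:anti}
\Pr\bigl[\,|\ip{x}{v}|\le t\|v\|_\Sigma\,\bigr]\le At\qquad\text{for all }v\ne0,\ t>0.
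\end{equation}
Gaussian covariates satisfy this with $A=1$. We repeatedly remove the $\lfloor\alpha n/4\rfloor$ points that one hyperplane fits best, and record that hyperplane. By pigeonhole, some recorded hyperplane nearly agrees with $\ell^\star$ on $\Omega(\alpha^2n)$ inliers. By~\eqref{eq:anti}, it is then close to $\ell^\star$. The argument needs no expanders, robust aggregation, filtering or nets.

\begin{theorem}[Guarantee]\label{thm:main}
Assume~\eqref{eq:anti}. Let $\delta\in(0,1)$, $n\ge50(d+\log(2/\delta))/\alpha^2$ and $\eta:=50d/(\alpha^2n)\le1$. Algorithm~\ref{alg:peel} uses $n^{O(d)}$ arithmetic operations and returns at most $5/\alpha$ vectors. With probability at least $1-\delta$, one of them satisfies
\[
\|\hat\ell-\ell^\star\|_\Sigma\le 11A\sigma\,(82/\alpha)^{1+\eta}.
\]
In particular, the error is $O(A\sigma/\alpha)$ if also $n\ge50d\log(82/\alpha)/\alpha^2$.
\end{theorem}

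This is weaker than the claim of~\cite{PHA} in four respects, and three of them are forced. Anti-concentration cannot be dropped (Proposition~\ref{prop:cube}). The error cannot be $o(\sigma/\alpha)$ (Theorem~\ref{thm:error}). The sample size cannot be $o(d/\alpha^2)$ (Theorem~\ref{thm:sample}). The fourth is the running time, which is exponential in $d$ and which we do not prove optimal.

Sections~\ref{sec:notation} and~\ref{sec:previous} fix the model and discuss earlier work. Section~\ref{sec:ambiguous} gives the one tool used in all our lower bounds, and Section~\ref{sec:algorithm} gives the algorithm. Section~\ref{sec:theory} proves the theorems, and Section~\ref{sec:conclusion} lists what we leave open.

\section{Notation and Assumptions}
\label{sec:notation}

Logarithms are natural, $[n]=\{1,\dots,n\}$, the standard basis vectors are $e_j$, and $\one$ is the all-ones vector. The matrix of covariates is $X$, and $\kappa(\Sigma)$ is the condition number of $\Sigma$. To turn a bound on $\|\cdot\|_\Sigma$ into a Euclidean bound, divide by $\lambda_{\min}(\Sigma)^{1/2}$. All our lower bounds have $\Sigma=I_d$.

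We use the model of~\cite[Section~2]{PHA}. The inliers are i.i.d.\ and occupy an unknown set $I\subseteq[n]$ with $|I|\ge\alpha n$. Their covariates are centered and sub-Gaussian, although Theorem~\ref{thm:main} uses neither property. The noise is centered, independent of $x$, and satisfies $\E\exp(\xi^2/\sigma^2)\le2$. The outliers may be random and may depend on the inliers in any way, but not on the coins of the algorithm.

We call such a random sample an \emph{instance with parameter $\ell^\star$}. It is a \emph{Gaussian instance} if $x\sim\cN(0,I_d)$ and $\xi\sim\cN(0,1)$, in which case one can take $\sigma=2$. An algorithm \emph{$(L,r)$-succeeds} if it returns at most $L$ vectors and one of them is within Euclidean distance $r$ of $\ell^\star$.

\section{Previous Works}
\label{sec:previous}

In substance, the failure of~\eqref{eq:claim} already follows from two papers cited in~\cite{PHA}. Karmalkar, Klivans and Kothari~\cite[Theorem~6.1]{KKK} show that without anti-concentration the list may need $d$ entries, even with no noise. Proposition~\ref{prop:cube} is a centered version of their example. Diakonikolas, Kane, Pensia, Pittas and Stewart~\cite[Theorem~1.4]{DKPPS} show that for Gaussian inliers in high dimension, lists of size $\mathrm{poly}(1/\alpha)$ have error $\Omega(\sigma/(\alpha\sqrt{\log(1/\alpha)}))$ however large $n$ is. Theorem~\ref{thm:false} is a minimal example of this obstruction. Theorem~\ref{thm:error} follows their plan for shorter lists, with Wilson's layered multishift coupling~\cite{Wilson} in place of their density estimates.

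The closest positive result is~\cite[Theorem~2.1]{DKPPS}, which is also inefficient and rests on the VC inequality and a packing argument. Theorem~\ref{thm:main} removes a factor $\sqrt{\log(1/\alpha)}$ from its error and almost a factor $1/\alpha$ from its sample size (Table~\ref{tab:compare}). Sum-of-squares algorithms~\cite{KKK,RY} run in polynomial time for fixed $\alpha$, using $d^{\mathrm{poly}(1/\alpha)}$ samples. The statistical query lower bound of~\cite{DKPPS} is evidence that such a cost is inherent.

The ingredients of our upper bound are familiar. Each round computes a quantile version of Rousseeuw's least median of squares~\cite{Rousseeuw}, by enumerating minimax fits as in~\cite{Stromberg}. Fitting and then removing points is a standard device in computer vision~\cite{LMP} and in mixed regression~\cite{SS}. Cao, Qi and Wang~\cite{CQW} also score candidates by residual quantiles, at a loss of $O(1/\alpha)$. Our pigeonhole step is a greedy, noisy form of~\cite[Proposition~2.2]{KKK}, and our union bound is a sample compression argument in the sense of~\cite{LW}.

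We know of no earlier $d/\alpha^2$ lower bound for this problem. Making candidates agree on blocks of fewer than $d$ equations is familiar from lower bounds for list recovery of linear codes~\cite{LS}. The additional task here is to keep the inliers exactly Gaussian. Our lower bounds use outliers that depend on the inliers, as~\cite{PHA} allows, whereas~\cite{DKPPS} works with an i.i.d.\ mixture.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c}
 & \textbf{Covariates} & \textbf{Samples} & \textbf{Error}\\
\hline
Claim of~\cite{PHA} (false) & sub-Gaussian & $O(d/\alpha)$ & $O(\sigma\sqrt{d/(\alpha n)})$\\
\cite[Theorem~2.1]{DKPPS} & Gaussian & $O(d/\alpha^3)$ & $O(\sigma\sqrt{\log(1/\alpha)}/\alpha)$\\
Theorem~\ref{thm:main} & \eqref{eq:anti} with $A=O(1)$ & $O(d\log(1/\alpha)/\alpha^2)$ & $O(\sigma/\alpha)$\\
Theorems~\ref{thm:error} and~\ref{thm:sample} & Gaussian & $\Omega(d/\alpha^2)$ & $\Omega(\sigma/\alpha)$
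\end{tabular}
\vspace{5pt}
\caption{Bounds for lists of size $O(1/\alpha)$, with $\Sigma=I_d$ and constant $\delta$. The lower bounds are for large $d$.}
\label{tab:compare}
\end{table}

\section{Ambiguous Samples}
\label{sec:ambiguous}

If one data set has many valid explanations that are far apart, a short list must miss most of them. Randomness inside the algorithm, such as the choice of an expander, cannot help. We record this standard principle in the form we need.

\begin{lemma}\label{lem:ambiguous}
Let $(\ell_j,T_j)$, $j\in[M]$, be random pairs on one probability space such that, conditionally on $\ell_j$, the sample $T_j$ is an instance with parameter $\ell_j$. Suppose that on an event $E$ the $T_j$ are equal as multisets and $\|\ell_j-\ell_k\|_2>2r$ for all $j\ne k$. Then every algorithm $(L,r)$-succeeds with probability at most $L/M+\Pr[E^c]$ on one of these instances, suitably ordered.
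\end{lemma}

\begin{proof}
Run the algorithm on each $T_j$ in uniformly random order, with the same coins. Couple the orders so that on $E$ all $M$ inputs, and hence all outputs, coincide. On $E$ a vector is within $r$ of at most one $\ell_j$, so at most $L$ runs succeed. Hence some run $j$ succeeds with probability at most $L/M+\Pr[E^c]$. By averaging, the same holds for some fixed value of $\ell_j$ and some fixed positions of the inliers.
\qed\end{proof}

\section{Algorithm}
\label{sec:algorithm}

The algorithm alternates two steps. \emph{Fitting} finds the $h$ remaining points that a linear function fits with the smallest maximum residual. \emph{Peeling} records that function and deletes those points. Neither step needs to know $\sigma$, $\Sigma$, $A$ or $\delta$.

\begin{algorithm}[ht]
\caption{Peeling}\label{alg:peel}
\begin{algorithmic}[1]
\Require Points $(x_i,y_i)_{i\in[n]}$ and the inlier fraction $\alpha$.
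\Ensure A list $\cL$ of regressors.
\State $h\gets\lfloor\alpha n/4\rfloor$, \quad $U\gets[n]$, \quad $\cL\gets\emptyset$
\While{$|U|\ge h$}
  \State Choose $\ell\in\R^d$ and $S\subseteq U$ with $|S|=h$ to minimize $\max_{i\in S}|y_i-\ip{x_i}{\ell}|$
  \State $\cL\gets\cL\cup\{\ell\}$, \quad $U\gets U\setminus S$
\EndWhile
\State \Return $\cL$
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity.}
There are at most $n/h$ rounds. For a fixed $S$, fitting is the linear program that minimizes $t$ subject to $|y_i-\ip{x_i}{\ell}|\le t$ for $i\in S$. Its optimal set contains a minimal face of the feasible polyhedron. Such a face is the full solution set of at most $d+1$ equations $y_i-\ip{x_i}{\ell}=\pm t$. It therefore suffices to take one solution of each consistent system of this kind with indices in $U$, and to keep the one whose $h$-th smallest absolute residual on $U$ is least. The total cost is $n^{O(d)}$ arithmetic operations.

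\section{Theoretical Analysis}
\label{sec:theory}

The analysis has three parts. We first refute the original claim, then prove the corrected guarantee from two lemmas, and finally bound how far that guarantee could be improved.

In the counterexample, the adversary gives each inlier a twin, so that the pair reveals $xy$ only modulo $1$.

\begin{proof}[of Theorem~\ref{thm:false}]
For $i\in[n/2]$, independently draw $x_i$ uniformly from $\{\pm1\}$ and $u_i$ uniformly from $[0,1)$. Let $T$ consist of the $n$ points
\[
(x_i,\;x_iu_i)\quad\text{and}\quad(x_i,\;x_i(u_i+1)),\qquad i\in[n/2].
\]
Fix any $\ell\in[\frac12,\frac32]$. Exactly one of $u_i$ and $u_i+1$ lies in $[\ell-\frac12,\ell+\frac12)$. Call it $z_i$; it is uniform on that interval. Then
\[
x_iz_i=\ell x_i+\xi_i,\qquad \xi_i:=x_i(z_i-\ell).
\]
Given either value of $x_i$, the variable $\xi_i$ is uniform on $[-\frac12,\frac12]$. So it is centered and independent of $x_i$, and $\E\exp(\xi_i^2)\le e^{1/4}<2$. Thus the $n/2$ points $(x_i,x_iz_i)$ are i.i.d.\ inliers, and the same $T$ is an instance with parameter $\ell$ for \emph{every} $\ell\in[\frac12,\frac32]$. Apply Lemma~\ref{lem:ambiguous} to $4L$ values of $\ell$ spaced $1/(4L-1)$ apart, with $\Pr[E]=1$.
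\qed\end{proof}

Two steps in the argument of~\cite{PHA} fail in a way that explains this. Its Lemma~7 asserts that the median of $m$ values converges to the true mean at rate $(\gamma m)^{-1/2}$ when a $\gamma$-fraction are good and the others are arbitrary. For $\gamma<1/2$ the bad values can put the median anywhere. For $1/2<\gamma<1$, with standard normal good values and very large bad ones, the median tends to the normal quantile of level $1/(2\gamma)$, which is positive. Also, the proof of its Proposition~1 treats a bounded number of outliers in a bucket as a small bias, although one outlier can move a bucket mean arbitrarily far.

The same doubling shows that sub-Gaussian tails alone give no error bound at all for lists whose size is independent of $d$.

\begin{proposition}[after~\cite{KKK}]\label{prop:cube}
Let $\alpha=1/2$, let $n$ be even and let $r>0$. Every algorithm $(L,r)$-succeeds with probability at most $L/d$ on some noiseless instance with $x$ uniform on $\{\pm1\}^d$.
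\end{proposition}

\begin{proof}
Draw $x_1,\dots,x_{n/2}$ and include both $(x_i,2r)$ and $(x_i,-2r)$ for each $i$. This is a noiseless instance with parameter $2re_j$ for every $j\in[d]$. Apply Lemma~\ref{lem:ambiguous}.
\qed\end{proof}

We turn to the guarantee. The first lemma is deterministic, and it is the only place where the outliers enter.

\begin{lemma}\label{lem:peel}
Suppose that $|y_i-\ip{x_i}{\ell^\star}|\le t$ for all $i$ in a set $J$ of size $2h$. Then some $\ell\in\cL$ satisfies $|\ip{x_i}{\ell-\ell^\star}|\le2t$ for more than $h^2/n$ indices $i\in J$.
\end{lemma}

\begin{proof}
Call a round \emph{early} if $|U\cap J|\ge h$ at its start. In an early round, $\ell^\star$ together with $h$ points of $J$ is an available choice, so the chosen $\ell$ has residuals at most $t$ on $S$. After the last early round, fewer than $h$ points of $J$ remain. So the early rounds, of which there are at most $n/h$, remove more than $h$ points of $J$. One of them removes more than $h^2/n$. On those points both $\ell$ and $\ell^\star$ have residuals at most $t$.
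\qed\end{proof}

Many inlier covariates therefore lie in a slab with normal $\ell-\ell^\star$, and this slab is thin if $\ell$ is far from $\ell^\star$. The second lemma excludes all thin slabs at once.

\begin{lemma}\label{lem:slab}
Let $x_1,\dots,x_m$ be i.i.d.\ and satisfy~\eqref{eq:anti}. Let $d<k\le m$ and $R>0$. The probability that some $v$ with $\|v\|_\Sigma\ge R$ has $|\ip{x_i}{v}|\le1$ for at least $k$ indices $i$ is at most
\[
(3em/k)^k\,(A/R)^{k-d}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:anti}, every hyperplane through the origin has probability zero. So almost surely any $d$ of the $x_i$ are linearly independent. Suppose that $v$ exists, and let $W$ be a set of $k$ such indices. The polytope $\{u:|\ip{x_i}{u}|\le1\text{ for all }i\in W\}$ is bounded and contains $v$. By convexity it has a vertex $u$ with $\|u\|_\Sigma\ge R$. This vertex is the unique solution of $\ip{x_i}{u}=\varepsilon_i$, $i\in D$, for some $d$-set $D\subseteq W$ and some signs $\varepsilon_i$.

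The number of triples $(W,D,\varepsilon)$ is $\binom mk\binom kd2^d\le(em/k)^k3^k$. Fix one and condition on $(x_i)_{i\in D}$, which determines $u$. If $\|u\|_\Sigma\ge R$, then each of the other $k-d$ points of $W$ independently satisfies $|\ip{x_i}{u}|\le1$ with probability at most $A/R$. A union bound finishes the proof.
\qed\end{proof}

It remains to choose the parameters.

\begin{proof}[of Theorem~\ref{thm:main}]
Since $\alpha n\ge20$, we have $h\ge\alpha n/5$, and so $|\cL|\le5/\alpha$. The running time was bounded in Section~\ref{sec:algorithm}.

Markov's inequality gives $\Pr[|\xi|>2\sigma]\le2e^{-4}<1/25$. By Hoeffding's inequality, at least half of the inliers have $|\xi_i|\le2\sigma$, except with probability $e^{-\alpha n/3}\le\delta/2$. Condition on such noise values, and let $J$ consist of the first $2h$ of these inliers. The noise is independent of the covariates, so $(x_i)_{i\in J}$ are still i.i.d.\ and satisfy~\eqref{eq:anti}. Put
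\[
k:=\lceil h^2/n\rceil\ge\alpha^2n/25\ge2d+2\log(2/\delta),\qquad R:=eA\,(82/\alpha)^{k/(k-d)}.
\]
With $m=2h$ we have $k\le m$ and $3em/k\le6en/h\le82/\alpha$. So the event in Lemma~\ref{lem:slab} has probability at most $e^{-(k-d)}\le\delta/2$.

Suppose that this event does not occur. Take $\ell$ from Lemma~\ref{lem:peel} with $t=2\sigma$. The vector $v=(\ell-\ell^\star)/(4\sigma)$ has $|\ip{x_i}{v}|\le1$ for at least $k$ indices of $J$, and hence $\|\ell-\ell^\star\|_\Sigma<4\sigma R$. Finally, $4e<11$ and $k/(k-d)\le1+2d/k\le1+\eta$. If $n\ge50d\log(82/\alpha)/\alpha^2$, then $(82/\alpha)^\eta\le e$.
\qed\end{proof}

We now show that Theorem~\ref{thm:main} is close to the best possible on Gaussian instances. Below, $\alpha=1/q$ and the list may have $K/(4\alpha)$ entries, so lists of size $O(1/\alpha)$ correspond to constant $K$. For the error we again reveal each label only modulo a number, which is now random.

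\begin{theorem}[Error]\label{thm:error}
Let $K\ge4$ and $q\ge32$ be integers, let $\alpha=1/q$ and $d\ge Kq$, and let $n$ be any multiple of $q$. Put $r=1/(32\alpha\sqrt{2\log(8K)})$. Every algorithm $(K/(4\alpha),r)$-succeeds with probability at most $1/2$ on some Gaussian instance.
\end{theorem}

\begin{proof}
Let $t=\sqrt{2\log(8K)}$, and let $\ell_j=2re_j$ for $j\in[Kq]$. These vectors are more than $2r$ apart. Write $\varphi$ for the standard normal density. Draw $x\sim\cN(0,I_d)$. Independently of $x$, draw $w>0$ with density $2w^2\varphi(w)$, and then $u$ uniformly from $[0,2w)$. Let $y^{(j)}$ be the unique point of $u+2w\mathbb Z$ in $[\ip{x}{\ell_j}-w,\ip{x}{\ell_j}+w)$.

Given $(x,w)$, the residual $y^{(j)}-\ip{x}{\ell_j}$ is uniform on $[-w,w)$. Given only $x$, its density at $z$ is therefore $\int_{|z|}^\infty w\varphi(w)\,dw=\varphi(z)$. So $(x,y^{(j)})$ is a Gaussian inlier for $\ell_j$.

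Let $N$ be the number of distinct values among the $y^{(j)}$. Those with $|\ip{x}{e_j}|\le t$ lie in an interval of length $4rt+2w$, which holds at most $2rt/w+2$ points of $u+2w\mathbb Z$. Since $\E[1/w]=2\varphi(0)<1$ and $\Pr[|\ip{x}{e_j}|>t]\le e^{-t^2/2}$,
\[
\E N\le2rt+2+Kq\,e^{-t^2/2}\le\frac q{16}+\frac q{16}+\frac q8=\frac q4.
\]

Repeat the experiment $n/q$ times independently. Let $E$ be the event that at most $n$ distinct points arise in total. Markov's inequality gives $\Pr[E^c]\le1/4$. On $E$, let every $T_j$ consist of all these points. Otherwise, let $T_j$ consist of its own $n/q$ points $(x,y^{(j)})$. In both cases, pad to size $n$ with copies of $(0,0)$. Lemma~\ref{lem:ambiguous} bounds the success probability by $1/4+1/4$.
\qed\end{proof}

For the sample size we need \emph{independent} regressors that can all claim the same block of equations. The next lemma provides them. A standard Gaussian matrix is one with i.i.d.\ $\cN(0,1)$ entries.

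\begin{lemma}\label{lem:block}
Let $s+K\le d$, and let $\ell_1,\dots,\ell_K$ be independent uniform unit vectors in $\R^d$ with Gram matrix $G$. Using fresh randomness, one can construct $s\times d$ matrices $B_1,\dots,B_K$ and a variable $\tau\sim\mathrm{Beta}(\frac s2,\frac{d-s}2)$ such that:
\begin{enumerate}
\item[(i)] for each $k$, the matrix $B_k$ is standard Gaussian and independent of $\ell_k$;
\item[(ii)] if $G\succeq\tau\one\one^\top$, then $B_1=\dots=B_K$ and $B_1\ell_1=\dots=B_K\ell_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw a standard Gaussian $s\times d$ matrix $Z$. Let $p$ be the projection of $e_1$ onto its row space, and let $\tau=\|p\|_2^2$. The row space is a uniformly random $s$-dimensional subspace, so $\tau$ has the stated law. Note that $Zp=Ze_1$.

Suppose that $G\succeq\tau\one\one^\top$. Since $\dim\ker Z\ge K$, we can choose $w_1,\dots,w_K\in\ker Z$ with Gram matrix $G-\tau\one\one^\top$, as a function of $(Z,G)$. The vectors $p+w_k$ then have Gram matrix $G$. So there are orthogonal matrices $Q$ with $Q\ell_k=p+w_k$ for all $k$. They form a coset of a compact group; choose one uniformly and set every $B_k=ZQ$. If instead $G\not\succeq\tau\one\one^\top$, set $B_k=ZQ_k$, where $Q_k$ is uniform among the orthogonal matrices with $Q_k\ell_k=e_1$. In both cases
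\begin{equation}\label{eq:gram}
B_kB_k^\top=ZZ^\top,\qquad B_k\ell_k=Ze_1,\qquad\|\ell_k\|_2=1.
\end{equation}
This proves (ii).

For (i), let $O$ be a fixed orthogonal matrix. Replacing every $\ell_j$ by $O\ell_j$ preserves their joint law and the matrix $G$. It changes the conditional law of $B_k$ into that of $B_kO^\top$. So the tuple formed by $\ell_k$ and the rows of $B_k$ has an orthogonally invariant law. Such a law is determined by the law of the Gram matrix of the tuple, because two tuples with the same Gram matrix differ by an orthogonal map. By~\eqref{eq:gram}, the pair $(B_k,\ell_k)$ therefore has the law of $(ZH^\top,He_1)$, where $H$ is an independent uniformly random orthogonal matrix. Given $H$, the matrix $ZH^\top$ is standard Gaussian, which proves (i).
\qed\end{proof}

We now arrange $q^2$ such blocks so that each of $Kq$ regressors claims $q$ of them. In the resulting instances, no accuracy at all can be guaranteed.

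\begin{theorem}[Sample complexity]\label{thm:sample}
Let $K\ge4$ be an integer, let $q\ge K$ be prime, and let $\alpha=1/q$ and $d\ge40K^4q^2$. Let $n$ be a multiple of $q^2$ with
\[
n\le\frac{d}{4K\alpha^2}.
\]
Then for every $r>0$, every algorithm $(K/(4\alpha),r)$-succeeds with probability at most $1/2$ on some Gaussian instance.
\end{theorem}

\begin{proof}
Put $s=n/q^2\le d/(4K)$. Call the elements of $[K]\times\mathbb Z_q$ \emph{vertices}, and call the $q^2$ sets $\{(k,a+bk):k\in[K]\}$, for $a,b\in\mathbb Z_q$, \emph{lines}. Every vertex lies on $q$ lines, and two vertices share at most one line. Give each vertex $v$ an independent uniform unit vector $\ell_v$. On each line $f$, apply Lemma~\ref{lem:block} with fresh randomness. This gives a variable $\tau_f$ and matrices $B_{f,v}$ for $v\in f$.

For each vertex $v$ we form a sample $T_v$ with $s$ points from every line $f$. If $v\in f$, take the rows of $B_{f,v}$ with labels $B_{f,v}\ell_v$. Otherwise take the rows of $B_{f,u}$ with labels $B_{f,u}\ell_u$, where $u$ is the first vertex of $f$. The lines through $v$ meet only in $v$. So, given $\ell_v$, the $q$ matrices $B_{f,v}$ are independent, and by (i) each is standard Gaussian. Thus $T_v$ is a noiseless instance with parameter $\ell_v$ and $qs=\alpha n$ inliers.

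Let $E$ be the event that $|\ip{\ell_u}{\ell_v}|\le1/(2K)$ for all $u\ne v$ and $\tau_f\le1/(2K)$ for all $f$. We have
\[
\E\ip{\ell_u}{\ell_v}^2=\frac1d,\qquad\E\tau_f=\frac sd\le\frac1{4K},\qquad\operatorname{Var}\tau_f\le\frac{2s}{d^2}\le\frac1{2Kd}.
\]
Chebyshev's inequality and a union bound give
\[
\Pr[E^c]\le\frac{(Kq)^2}2\cdot\frac{4K^2}d+q^2\cdot\frac{8K}d\le\frac{10K^4q^2}d\le\frac14.
\]
On $E$, diagonal dominance shows that the Gram matrix of each line satisfies $G\succeq\frac12I_K\succeq\tau_f\one\one^\top$. By (ii), all the $T_v$ then coincide. Moreover $\|\ell_u-\ell_v\|_2^2\ge2-1/K>1$ for $u\ne v$.

Finally, multiply all regressors and labels by $2r$. Add independent $\cN(0,1)$ noise to the $n$ labels, using the same noise in every $T_v$. Lemma~\ref{lem:ambiguous} with $M=Kq$ bounds the success probability by $1/4+1/4$.
\qed\end{proof}

Taking $q$ much larger than $K$ gives a second refutation of the claim of~\cite{PHA}. It cannot be rescued by assuming Gaussian inliers, by restricting to $n\asymp d/\alpha$, or by replacing~\eqref{eq:claim} with any finite bound independent of $\ell^\star$.

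\section{Conclusion}
\label{sec:conclusion}

No algorithm meets the guarantee stated in~\cite{PHA}. With a list of size $O(1/\alpha)$, even Gaussian inliers can force $\Omega(d/\alpha^2)$ samples and error $\Omega(\sigma/\alpha)$. Under anti-concentration, peeling attains this error with a factor $O(\log(1/\alpha))$ more samples, and its analysis consists of one pigeonhole argument and one union bound. We leave open whether that logarithm is needed for error $O(\sigma/\alpha)$, and how far the running time can be reduced at this sample size.

\end{document}
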